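# On the gap between k-max- and sum optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorski and Ruzika minimize the kth largest cost coefficient of a feasible solution by solving sum problems with binary costs. We determine how far such an approach extends when all solutions have equal cardinality and costs are non-negative. Suppose that the sum problem on $n$ elements is polynomially solvable whenever the costs take at most $d=n^{o(1)}$ values. We show that geometric rounding then gives essentially the best general guarantee for arbitrary costs, unless P = NP. In particular, k-max-optimization can be polynomially solvable for all $k$ while the sum problem is NP-hard to approximate within $n^{1-\varepsilon}$. For several k-max objectives with fixed ranks, we find the optimal exponent of the running time under the Strong Exponential Time Hypothesis.

*Keywords:* Combinatorial optimization; k-max objective; Binary costs; Hardness of approximation; Multiple objectives

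## 1. Introduction

We study what can be computed for a combinatorial optimization problem that is only known to be easy for few distinct cost coefficients. Let $E$ be a ground set of $n$ elements, and let $F\subseteq 2^E$ be a non-empty feasible set whose members all have $m$ elements. A *problem* is a family of instances $(E,F)$, encoded so that $E$ is listed and $S\in F$ can be tested in polynomial time. For costs $c:E\to\mathbb Z_{\ge0}$, write $c(S)=\sum_{e\in S}c(e)$, and let $k\text{-max}(S)$ be the $k$th largest cost in $S$.

Gorski and Ruzika [1] minimize $k\text{-max}(S)$ in time $O(T\log n)$, where $T\ge n$ bounds the time for a sum problem with binary costs. They stress that binary costs may be easier than general ones, and they ask whether their technique applies to several k-max objectives. We answer both how large this difference can be and what several objectives cost.

Let $d=d(n)\ge2$ be an integer function, computable in time polynomial in $n$, with $d=n^{o(1)}$. Call a problem *$d$-tractable* if $\min_{S\in F}w(S)$ can be solved in polynomial time for all $w:E\to\mathbb Q$ with at most $d$ distinct values. Since $|S|=m$ throughout, 2-tractability just says that $T$ is polynomial. Put

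$$x=\frac{\ln n}{d-1},\qquad \psi(y)=\int_0^1\mathrm e^{yu}\,du=\frac{\mathrm e^y-1}{y}.$$

For every $d$-tractable problem and fixed $\varepsilon\in(0,1)$, rounding approximates $\min c(S)$ within the factor $\psi((1+\varepsilon)x)$. Our main result, Theorem 5, is a $d$-tractable problem for which the factor $\psi((1-\varepsilon)x)$ is NP-hard to achieve. Both statements hold for maximization with $-x$ in place of $x$. Table 1 lists some cases.

**Table 1.** The best guarantee that follows from $d$-tractability, unless P = NP. Here $\varepsilon>0$ is an arbitrarily small constant.

| Number $d$ of values | Minimization | Maximization |
|---|---|---|
| $2$ | $n^{1\pm\varepsilon}$ | $(1\pm\varepsilon)/\ln n$ |
| constant | $n^{(1\pm\varepsilon)/(d-1)}$ | $(1\pm\varepsilon)(d-1)/\ln n$ |
| $(1+o(1))\ln n$ | $\mathrm e-1\pm\varepsilon$ | $1-1/\mathrm e\pm\varepsilon$ |
| $\omega(\ln n)$ and $n^{o(1)}$ | $1+(1\pm\varepsilon)\frac{\ln n}{2d}$ | $1-(1\pm\varepsilon)\frac{\ln n}{2d}$ |

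For several k-max objectives with fixed ranks we prove two further results.

- A non-negative combination of k-max objectives for one cost function, with smallest rank $k$ and largest rank $k'$, can be minimized in time $O(n^{k'-k}T\log n)$.
- For $r\ge2$ cost functions with ranks $k_1,\dots,k_r$, the nondominated set can be found in time $O(n^{k_1+\dots+k_r-1}T\log n)$.

Under the Strong Exponential Time Hypothesis (SETH), neither exponent can be lowered in general. In the first case we also determine the best exponent for every approximation ratio. All our lower bounds apply to algorithms with full access to the instance. The hard problems are constructed for this purpose, so the bounds limit general methods and do not concern any particular classical problem.

The separations mentioned in [1] are much smaller. The cardinality constrained knapsack problem has an approximation scheme, obtained by scaling its dynamic program. The minimum tree problem with prescribed cardinality is easy for two cost values and NP-hard for three [2], but it has a 2-approximation [3]. For many natural problems, weights do not change the approximation threshold at all [4]. The reductions for k-sum and ordered median objectives in [5,6] use sum problems with general costs, and the approach to multiple k-max objectives in [7] uses constrained subproblems. We know of no earlier tight bounds under the assumption of $d$-tractability.

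Our tools have earlier sources. Randomly shifted geometric grids are standard, see e.g. [8]. Encoding NP witnesses by list-decodable codes goes back to Kumar and Sivakumar [9]; see [10] for later work. Umans [11] used dispersers to obtain polynomial inapproximability factors for minimum weight words in monotone sets, which is close in spirit to our minimization bound for $d=2$. We use the codes of Parvaresh and Vardy [12] with the analysis of Guruswami, Umans and Vadhan [13]. The new step is to combine them with a knapsack constraint so that *every* cost function with $d$ values becomes easy, while the loss caused by rounding remains unavoidable.

## 2. Algorithms

We first record a property of the increasing function $\psi$. The derivative $(\ln\psi)'(y)$ is the mean of the density proportional to $\mathrm e^{yu}$ on $[0,1]$. It is at least $1/2$ for $y\ge0$. For $y=-z<0$ it equals $1/z-1/(\mathrm e^z-1)\ge1/(2+z)$. Hence, for fixed $0\le\alpha<\alpha'\le2$,

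$$\min\left\{\frac{\psi(\alpha'x)}{\psi(\alpha x)},\ \frac{\psi(-\alpha x)}{\psi(-\alpha'x)}\right\}\ \ge\ 1+\frac{(\alpha'-\alpha)x}{2+2x}\ \ge\ 1+n^{-o(1)}.\tag{1}$$

Thus an arbitrarily small fixed change of $\alpha$ absorbs relative errors of order $n^{-\Omega(1)}$. From now on $\varepsilon\in(0,1)$ is a fixed rational number.

Algorithm 1 guesses the largest cost $b$ in an optimal solution and rounds the costs up to a geometric grid.

**Algorithm 1** Rounding Algorithm for Sum Problems

```
Input:  An instance of a d-tractable problem, costs c ≥ 0, a rational γ > 1.
Output: A feasible solution.
1: for all b ∈ c(E) do
2:    for all t ∈ [b/γ, b] of the form γ^i c(e), e ∈ E, −1 ≤ i ≤ d do
3:       L ← {b} ∪ {t γ^(−i) : 0 ≤ i ≤ d − 3}
4:       w(e) ← min{l ∈ L : l ≥ c(e)} if c(e) ≤ b, and mb + 1 otherwise
5:       Minimize w(S) over F and store the solution.
6:    end for
7: end for
8: return a stored solution S with smallest c(S).
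```

For maximization, we instead round each cost down to $\{0,t,t\gamma^{-1},\dots,t\gamma^{2-d}\}$ and maximize in lines 5 and 8. In both versions $w$ has at most $d$ values.

**Theorem 1.** *For every $d$-tractable problem and all costs $c\ge0$, one can find in polynomial time solutions $S,S'\in F$ with*
$$c(S)\le\psi((1+\varepsilon)x)\min_F c,\qquad c(S')\ge\psi(-(1+\varepsilon)x)\max_F c.$$

**Proof.** Instances with bounded $n$ are solved by enumeration, so let $n$ be large. Choose a rational $\gamma$ with $O(\log n)$ bits such that $y=\ln\gamma$ lies in $[(1+\varepsilon/3)x,(1+\varepsilon/2)x]$. The running time is then polynomial. Let $S^*$ be optimal and let $b$ be its largest cost. The case $b=0$ is immediate, so assume $0<b\le c(S^*)$.

We may analyze any real $t\in[b/\gamma,b]$. For minimization, lowering $t$ to the nearest value tried in line 2 preserves all inequalities $c(e)\le t\gamma^{-i}$ with $0\le i\le d$, so it does not increase $w$. For maximization, raising $t$ to the nearest such value does not decrease $w$.

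Let $c^+(e)$ and $c^-(e)$ result from rounding $c(e)$ up and down to $\{0\}\cup\{t\gamma^i:i\in\mathbb Z\}$. If $t=b\gamma^{-u}$ with $u$ uniform in $[0,1)$, then
$$\mathbb E\,c^\pm(e)=\psi(\pm y)\,c(e),\qquad \mathbb E\,t=b\,\psi(-y)=b\,\psi(y)/\gamma.$$

*Minimization:* Since $w(S^*)\le mb$, the solution $S$ of line 5 has no element of cost above $b$. Thus $c(S)\le w(S)\le w(S^*)$. Moreover, $w(e)\le c^+(e)+t\gamma^{3-d}$ for $e\in S^*$.

Case 1: $d-1\ge8/\varepsilon$. Then $n\gamma^{2-d}\le n^{-\varepsilon/6}$, so $\mathbb E\,w(S^*)\le\psi(y)(1+n^{-\varepsilon/6})c(S^*)$. The claim follows from (1).

Case 2: $d-1<8/\varepsilon$. The choice $t=b/\gamma$ gives $w(S^*)\le(\gamma+n\gamma^{2-d})c(S^*)\le2\gamma\,c(S^*)$. Here $x\ge(\varepsilon/8)\ln n$, so $2\gamma\le\psi((1+\varepsilon)x)$ for large $n$.

*Maximization:* The computed solution satisfies $c(S')\ge w(S')\ge w(S^*)$, and $w(e)\ge c^-(e)-t\gamma^{1-d}$ for $e\in S^*$. Hence $\mathbb E\,w(S^*)\ge\psi(-y)(1-n^{-\varepsilon/3})c(S^*)$, and (1) applies again. □

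Next we turn to several k-max objectives. For $\lambda\in\mathbb Q_{\ge0}^m\setminus\{0\}$, let
$$f_\lambda(S)=\sum_{j=1}^m\lambda_j\cdot j\text{-max}(S).$$
Denote by $k$ and $k'$ the first and last index with $\lambda_j>0$. For $0\le g\le k'-k$, put
$$\Lambda=\sum_j\lambda_j,\qquad \Lambda_g=\lambda_k+\dots+\lambda_{k+g}.$$

In the *multiple objective problem*, we are given cost functions $c_1,\dots,c_r$ and ranks $k_1,\dots,k_r$. The $i$th objective is to minimize the $k_i$th largest $c_i$-cost in $S$. We write $K=k_1+\dots+k_r$.

**Theorem 2.** *(a) For $0\le g\le k'-k$, the minimum of $f_\lambda$ can be approximated within $\Lambda/\Lambda_g$ in time $O(n^gT\log n)$. For $g=k'-k$ the result is optimal.*

*(b) For fixed $k_1,\dots,k_r$, the nondominated set of the multiple objective problem can be computed in time $O(n^{K-1}T\log n)$.*

**Proof.** (a) For each $Y\subseteq E$ with $|Y|=g$, set the costs on $Y$ to zero and solve the k-max problem by the algorithm of [1]. Return the best of these solutions under the original objective.

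Let $S^*$ be optimal, with costs $s_1\ge\dots\ge s_m$, and let $Y$ consist of its elements of ranks $k,\dots,k+g-1$. The modified k-max value of $S^*$ is at most $s_{k+g}$. So the solution $S$ found for $Y$ has at most $k-1$ elements outside $Y$ with cost above $s_{k+g}$. For $0\le i\le g$, at most $i$ elements of $Y$ cost more than $s_{k+i}$. Therefore $(k+i)\text{-max}(S)\le s_{k+i}$. With $H=\sum_{i=0}^g\lambda_{k+i}s_{k+i}$, we have $\Lambda_gs_{k+g}\le H\le f_\lambda(S^*)$, and
$$f_\lambda(S)\le H+(\Lambda-\Lambda_g)s_{k+g}\le(\Lambda/\Lambda_g)f_\lambda(S^*).$$

(b) Enumerate sets $Y_i$ of $k_i-1$ elements for $i\le r$, and thresholds $t_i\in c_i(E)$ for $i<r$. There are $O(n^{K-1})$ choices. For each, find by bisection the least $t_r\in c_r(E)$, if any, such that a feasible solution is contained in
$$\{e\in E:\ \text{for every } i,\ e\in Y_i\text{ or }c_i(e)\le t_i\}.$$
Each test is one binary sum problem, and a solution found has objective vector at most $(t_1,\dots,t_r)$. Every nondominated vector is obtained: take an associated solution, its objective values as thresholds, and its $k_i-1$ most $c_i$-expensive elements as $Y_i$. Dominated vectors are removed by computing prefix minima in a table indexed by the first $r-1$ objective values. □

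## 3. Example

Our example for Theorem 1 starts from the cardinality constrained knapsack problem used in [1] and adds *hidden* solutions, which encode the satisfying assignments of a formula. For each hidden solution, a cost function with $d$ values will either reveal it or make some knapsack solution at least as cheap.

The encoding comes from the following lemma. Its proof applies the argument of [12,13] to several copies of one code.

**Lemma 3.** *For every rational $\eta\in(0,1)$ there is $\beta>0$ with the following property. For all large $M$ there is an integer $\nu\in[M^\beta,2M^\beta]$ such that, for every integer $a\in[M^\eta,M]$, there are a set $B$ with $M\le|B|\le M^{1+\eta}$ and $a$-element subsets $C(z)\subseteq B$, $z\in\{0,1\}^\nu$, for which these tasks take time polynomial in $M$:*

*(i) computing $\nu$, $B$ and, given $z$, the set $C(z)$;*

*(ii) given $U\subseteq B$ with $|U|\le M$, listing all $z$ with $|C(z)\cap U|\ge a/\nu$.*

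**Proof.** *Parameters:* Let $\mu=\lceil12/\eta\rceil$ and $\beta=\eta/(6\mu+12)$. Let $\nu$ be the least power of two that is at least $M^\beta$, and put $h=\nu^\mu$ and $q=h\nu^3$. For large $M$ we have $4q\nu\le M^\eta\le a$. Let $s\ge1$ be minimal with
$$ah^s\ge4q\nu M.\tag{2}$$
Then $ah^s\le4q\nu hM$, and so $h^s\le hM\le M^2$. In particular, $s$ is bounded by a constant, and we may assume $s\le\nu/2$.

*Encoding:* Let $B$ consist of $\lfloor a/q\rfloor$ disjoint copies of $\mathbb F_q^{s+1}$ and $a-q\lfloor a/q\rfloor$ extra elements. Then $|B|\ge aq^s/2\ge M$, and for large $M$,
$$|B|\le aq^s=ah^s(h^s)^{3/\mu}\le4\nu^{2\mu+4}M^{1+6/\mu}\le M^{1+\eta}.$$

Fix an irreducible $G\in\mathbb F_q[X]$ of degree $\nu$. Read $z$ as the coefficient vector of a polynomial $f\in\mathbb F_q[X]$ of degree less than $\nu$, and let $f_i=f^{h^i}\bmod G$. The set $C(z)$ consists of the extra elements and, in each copy, the $q$ points
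$$(\xi,f_0(\xi),\dots,f_{s-1}(\xi)),\qquad\xi\in\mathbb F_q.$$

*Decoding:* Suppose $|C(z)\cap U|\ge a/\nu$. Call a copy *crowded* if it contains at least $h^s$ elements of $U$. By (2), crowded copies contain at most $qM/h^s\le a/(4\nu)$ elements of $C(z)$. There are fewer than $q\le a/(4\nu)$ extra elements. Hence some uncrowded copy contains at least $q/(2\nu)$ elements of $C(z)\cap U$.

For each uncrowded copy, compute a non-zero $Q\in\mathbb F_q[Y_0,\dots,Y_{s-1}]$, of degree less than $h$ in each variable, that vanishes on the last $s$ coordinates of every point of $U$ in that copy. This is a homogeneous linear system with $h^s$ unknowns and fewer equations.

For the copy found above, $Q(f_0(X),\dots,f_{s-1}(X))$ has at least $q/(2\nu)=h\nu^2/2$ roots, while its degree is less than $sh\nu\le h\nu^2/2$. It is therefore zero. Reducing modulo $G$ shows that $f$ is a root, in the field $\mathbb F_q[X]/(G)$, of
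$$Q^*(Y)=Q(Y,Y^h,\dots,Y^{h^{s-1}}).$$
Distinct monomials of $Q$ give distinct powers of $Y$. So $Q^*$ is non-zero and has degree less than $h^s\le M^2$. We compute the roots of $Q^*$ for every uncrowded copy and test each of them.

Over finite fields of characteristic two, irreducible polynomials can be constructed [14] and polynomials can be factored [15] deterministically, in time polynomial in the degree and the logarithm of the field size. All steps are thus polynomial in $M$. □

We now describe the feasible set. Fix $\eta$, $M$ and $\nu$ as in Lemma 3. The data are:

- a Boolean formula $\varphi$ in $\nu$ variables;
- integers $a_1,\dots,a_J\ge M^\eta$ with sum $m\le M$;
- an integer $n\ge M+JM^{1+\eta}$;
- integers $n^2\ge p_0\ge p_1\ge\dots\ge p_J\ge-n^2$.

For $1\le j\le J$, let $B_j$ and $C_j(z)$ be given by Lemma 3 with $a=a_j$. The ground set is the disjoint union $E=B_0\cup B_1\cup\dots\cup B_J$, where $B_0$ brings the number of elements to $n$. Thus every class has at least $M$ elements. Put $p(e)=p_j$ for $e\in B_j$, and let $S_z=C_1(z)\cup\dots\cup C_J(z)$.

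For $I\subseteq\{0,\dots,J\}$ with $0\in I$, let $I(j)=\max\{i\in I:i\le j\}$. Define
$$V=\sum_{j=1}^Ja_jp_j,\qquad R=\min_{0\in I,\ |I|\le d}\ \sum_{j=1}^Ja_jp_{I(j)},\qquad P=V+\Big(1-\frac1\nu\Big)(R-V).$$
Here $V=p(S_z)$ for every $z$. The number $R$ is the least value that $S_z$ can have after $p$ has been rounded up to $d$ of its values, and it can be computed by dynamic programming. The feasible set is
$$F=F_0\cup\{S_z:z\text{ satisfies }\varphi\},\qquad F_0=\{S\subseteq E:|S|=m,\ p(S)\ge P\}.\tag{3}$$
The knapsack part $F_0$ contains all $m$-element subsets of $B_0$, so it is non-empty. Whether an $m$-element set $S$ is a hidden solution can be tested by applying Lemma 3(ii) to $S\cap B_1$.

**Lemma 4.** *Every $w:E\to\mathbb Q$ with at most $d$ values can be minimized over the set (3) in polynomial time.*

**Proof.** For $0\le j\le J$, let $U_j$ consist of $M$ elements of $B_j$ with smallest $w$-values, and let $\theta_j$ be the largest $w$-value in $U_j$. Call $z$ *exposed* if $|C_j(z)\cap U_j|\ge a_j/\nu$ for some $j\ge1$.

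By Lemma 3, we can list all exposed $z$ and keep those satisfying $\varphi$. We can also minimize $w$ over $F_0$ by dynamic programming over cardinality and $p$-value, because $|p(e)|\le n^2$. We return the best solution found. It remains to show that for every unexposed $z$, some $S\in F_0$ has $w(S)\le w(S_z)$.

Let $I$ consist of $0$ and all $i\ge1$ with $\theta_i<\min\{\theta_0,\dots,\theta_{i-1}\}$. The numbers $\theta_i$, $i\in I$, are distinct values of $w$. Hence $|I|\le d$. Furthermore, $\theta_{I(j)}\le\theta_j$ for all $j$.

Start from $S_z$. For each $j\ge1$, replace the elements of $C_j(z)\setminus U_j$, one at a time, by elements of $U_{I(j)}$ outside the current set. Such elements exist because $|U_{I(j)}|=M\ge m$. Each exchange removes an element of weight at least $\theta_j$ and inserts one of weight at most $\theta_{I(j)}$, so $w$ does not increase. Each exchange raises the $p$-value by $p_{I(j)}-p_j\ge0$.

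Since $z$ is unexposed, at least $(1-1/\nu)a_j$ exchanges are made for class $j$. The final set $S$ therefore satisfies
$$p(S)\ge V+\Big(1-\frac1\nu\Big)\sum_{j=1}^Ja_j\big(p_{I(j)}-p_j\big)\ge P,$$
so $S\in F_0$. □

It remains to choose $a_j$ and $p_j$ so that every rounding loses as much as the one in Algorithm 1.

**Theorem 5.** *Let $d$ be as in Section 1, and fix a rational $\varepsilon\in(0,1)$. There is a $d$-tractable problem for which each of the following tasks is NP-hard, with integer costs $0\le c(e)\le n^2$:*

*(a) finding $S\in F$ with $c(S)\le\psi((1-\varepsilon)x)\min_Fc$;*

*(b) finding $S\in F$ with $c(S)\ge\psi(-(1-\varepsilon)x)\max_Fc$;*

*(c) for constant $d$, finding $S\in F$ with $c(S)\le n^{(1-\varepsilon)/(d-1)}\min_Fc$, even if $c$ takes at most $d+1$ values.*

**Proof.** Let $\eta=\varepsilon/8$. For large $n$, put $M=\lfloor n^{1-3\eta}\rfloor$ and $A=\lceil n^\eta\rceil$. Take $J=\lfloor n^\eta\rfloor$ in (a) and (b), and $J=d$ in (c). Choose a rational $\sigma>1$ with $O(\log n)$ bits such that
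$$n^{1-7\eta}\le\sigma^{J-1}\le n^{1-6\eta}.$$
For $1\le j\le J$, put $u_j=\lceil A\sigma^{j-1}\rceil$ and $v_j=u_{J+1-j}$. With $W=A^2\sigma^{J-1}$, we have
$$W\sigma^{j-i}\le u_jv_i\le(1+1/A)^2\,W\sigma^{j-i}.\tag{4}$$

We use (3) with the following data:

- in (a) and (c), $a_j=u_j$, $p_j=v_j$, $p_0=n^2$, and costs $c=p$;
- in (b), $a_j=v_j$, $p_j=-u_j$, $p_0=0$, and costs $c=-p$.

These data are admissible for large $n$, since $u_j\ge M^\eta$, $\sum_ju_j\le3n^{1-4\eta}\le M$ and $JM^{1+\eta}\le n^{1-\eta}$. Our problem consists of all these instances. It is $d$-tractable by Lemma 4.

As $\nu=n^{\Omega(1)}$, any formula can be used as $\varphi$ after adding unused variables, with $n$ polynomial in its length. If $\varphi$ is satisfiable, then $\min_Fp=V$. Otherwise $\min_Fp\ge P$. So it suffices to show that $P/V$ exceeds the stated factor in (a) and (c), and is smaller than it in (b). By (4),
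$$WJ\le|V|\le(1+1/A)^2WJ.$$
In (a) and (b), put $y=J\ln\sigma/(d-1)\ge(1-7\eta)x$, and note that there $\ln\sigma\le n^{-\Omega(1)}$.

(a) The set $I$ attaining $R$ contains $1$. Otherwise its value would be at least $n^2$, whereas $\{0,1\}$ gives $mv_1<n^2$. Thus $I$ divides $\{1,\dots,J\}$ into $d-1$ intervals, some possibly empty, on which $I(j)$ is the left endpoint. By (4), an interval of length $\ell$ contributes at least $W(\sigma^\ell-1)/(\sigma-1)$. Convexity yields
$$R\ge W(d-1)\frac{\sigma^{J/(d-1)}-1}{\sigma-1}=WJ\,\psi(y)\,\frac{\ln\sigma}{\sigma-1}.$$
Since $P\ge(1-1/\nu)R$, we obtain from (1) that
$$P/V\ge\big(1-n^{-\Omega(1)}\big)\psi((1-7\eta)x)>\psi((1-\varepsilon)x).$$

(b) Indices $j$ with $I(j)=0$ contribute nothing to $R$. The others form at most $d-1$ intervals of total length at most $J$. By (4), an interval of length $\ell$ contributes at most $(1+1/A)^2W(1-\sigma^{-\ell})/(1-\sigma^{-1})$ to $|R|$. This bound is increasing and concave in $\ell$, so
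$$|R|\le(1+1/A)^2\,WJ\,\psi(-y)\,\frac{\ln\sigma}{1-\sigma^{-1}}.$$
We have $P/V\le|R|/|V|+1/\nu$. Also $\psi(-z)\ge1/(1+z)$ for $z\ge0$, and $x\le\ln n$. Together with (1), this gives
$$P/V\le\big(1+n^{-\Omega(1)}\big)\psi(-(1-7\eta)x)<\psi(-(1-\varepsilon)x).$$

(c) The costs take only the values $p_0,\dots,p_d$. As in (a), the $J=d$ indices are divided into $d-1$ intervals, and one of them has length at least two. Hence $R\ge W\sigma$, and for large $n$,
$$P/V\ge\sigma/(2d)>n^{(1-\varepsilon)/(d-1)}.\qquad\square$$

For $d=2$, the algorithm of [1] solves every k-max problem on these instances in polynomial time. An optimal bottleneck solution is always an $n$-approximation for the sum objective. Part (c) shows that being able to solve all other k-max problems does not improve the exponent in this guarantee, unless P = NP.

## 4. Further examples

The exchange argument also shows that Theorem 2 is best possible. Here $m$ is constant and no codes are needed.

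In the *$\ell$-orthogonal vectors problem*, we are given $\ell$ lists of $N$ vectors from $\{0,1\}^D$, where $D=\lceil\log^2N\rceil$. The question is whether one can choose a vector from each list such that their coordinatewise product is zero. Under SETH, this cannot be decided in time $O(N^{\ell-\delta})$ for any fixed $\ell\ge2$ and $\delta>0$ [16,17]. Call a choice of one vector from each of the first $\ell-1$ lists *good* if a vector of the last list completes it to such a tuple. Goodness can be tested in time $O(N\log^2N)$.

**Theorem 6.** *Assume SETH, and fix $\lambda$ and $0\le g<k'-k$. There is a problem with $T=O(n\log^2n)$ for which no algorithm with running time $O(n^{g+2-\delta})$, $\delta>0$, approximates $\min_Ff_\lambda$ within a factor smaller than $\Lambda/\Lambda_g$.*

**Proof.** Take an instance of $(g+2)$-orthogonal vectors. Let $E$ be the disjoint union of $A$, $B$ and $C$, where $|A|=|C|=m$ and $B$ has one element for each entry of the first $g+1$ lists. Then $n=\Theta(N)$. The costs are $0$ on $A$, $1$ on $B$, and $\lceil\Lambda/\lambda_k\rceil$ on $C$.

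The feasible set consists of $F_0=\{S:|S|=m,\ f_\lambda(S)\ge\Lambda\}$ and the hidden solutions. A hidden solution is formed by $k-1$ elements of $C$, a good choice of $g+1$ elements of $B$, and $m-k-g$ elements of $A$. Its value is $\Lambda_g$. An approximation within a factor smaller than $\Lambda/\Lambda_g$ therefore decides whether a good choice exists.

To bound $T$, let $w$ be binary with zero set $U$. Membership in $F_0$ depends only on the numbers of elements taken from $A$, $B$ and $C$, so $w$ can be minimized over $F_0$ in time $O(n)$. If $|U\cap B|\ge m$, then $F_0$ contains a solution of weight zero and we are done.

Otherwise, suppose that a hidden solution contains an element of $B\setminus U$. Exchanging it for an unused element of $C$ does not increase $w$. The result has $k$ elements of $C$ and so lies in $F_0$. Hence it suffices to test the constantly many subsets of $U\cap B$ for goodness, and to complete the good ones by lightest elements of $A$ and $C$. □

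Thus any improvement of the ratio in Theorem 2(a) essentially requires the next power of $n$. Taking $g=k'-k-1$ rules out a general exact algorithm with running time $O(n^{k'-k-\delta}T)$.

**Theorem 7.** *Assume SETH, and fix $r\ge2$ and $k_1,\dots,k_r$. There is a problem with $T=O(n\log^2n)$ for which the nondominated set cannot be computed in time $O(n^{K-\delta})$ for any $\delta>0$.*

**Proof.** Take an instance of $K$-orthogonal vectors. The ground set consists of an element $o$ and disjoint classes $H_1,\dots,H_r$, and $c_i$ vanishes outside $H_i$. The class $H_i$ consists of an element $h_i$ and groups $G_{i,1},\dots,G_{i,k_i}$. The group $G_{r,1}$ has $rN$ elements. The other $K-1$ groups have $N$ elements each and are identified with the first $K-1$ lists. The elements of $G_{i,1}$ have $c_i$-costs $1,2,\dots,|G_{i,1}|$, and all other elements of $H_i$ have $c_i$-cost $rN+1$.

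Let $m=K+1$, and let $F_0$ contain all $m$-element sets whose $r$ objective values sum to more than $rN$. A hidden solution consists of $o$ and one element from each group, subject to two conditions:

- the chosen vectors are good;
- the $c_i$-costs $j_i$ of the elements chosen from $G_{i,1}$ satisfy $j_1+\dots+j_r=rN$.

Its objective vector is $(j_1,\dots,j_r)$. Let $F$ consist of $F_0$ and the hidden solutions. Every good choice extends to a hidden solution by a suitable $j_r$. So a good choice exists exactly if some nondominated vector has coordinate sum at most $rN$.

To bound $T$, let $w$ be binary with zero set $U$. Exchanging an element for a more expensive one of the same class preserves membership in $F_0$. To minimize over $F_0$, it thus suffices to keep $o$ and, in each class, up to $m$ most expensive elements of each weight. This takes time $O(n)$. Now let $S$ be a hidden solution.

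Case 1: Some $e\in S$ is not in $U$. As $r\ge2$, there is an $i$ with $e\notin H_i$. Exchanging $e$ for $h_i$ raises the $i$th objective to $rN+1$.

Case 2: For some $i$, an element $e\in(U\cap H_i)\setminus S$ has $c_i(e)>j_i$. Exchanging $o$ for $e$ raises the $i$th objective and leaves the others unchanged.

In both cases we obtain a member of $F_0$ of weight at most $w(S)$. If neither case applies, then for every $i$, the set $S\cap H_i$ is the unique set of $k_i$ most expensive elements of $U\cap H_i$. So only one candidate has to be tested for goodness, and $T=O(n\log^2n)$. □

This answers the question raised in [1] for general combinatorial problems, assuming SETH. With one objective, binary sum problems make it unnecessary to guess the $k-1$ disregarded elements. With two or more cost functions, guessing all of them, as in Theorem 2(b), already gives the optimal exponent.

## 5. Future research

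We have matched general algorithms based on few cost values with conditional lower bounds, both for the sum objective and for several k-max objectives. It remains open whether a naturally occurring problem attains the gap of Theorem 5. For constant $d$, the factors of lower order in the minimization threshold are also undetermined. Finally, it would be useful to find structural conditions on the feasible set under which tractability for binary costs implies a constant factor approximation for all non-negative costs.
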